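# LOGARITHMIC PARALLEL TIME FOR WELL-PRECONDITIONED TOEPLITZ SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of parallel steps needed to solve an $n\times n$ Toeplitz system to high accuracy. Let $A$ be a Hermitian Toeplitz matrix and $C$ a Hermitian circulant matrix, both with spectrum in $[2^{-p},2^p]$, where $p\ge\log n$. Suppose that at most $p$ eigenvalues of $C^{-1}A$ lie outside $[1/\kappa,\kappa]$. We prove that $A\mathbf x=\mathbf b$ can be solved with relative error $2^{-p}$ in $O(\log n+\log^2p+\log p\,\log\min\{\kappa,n\})$ parallel steps and $np^{O(1)}$ operations. Consequently, the accuracy $n^{-c}$ is reached in $O(\log n)$ steps, which is the optimal order, for every Toeplitz matrix of condition number $n^{O(1/\log\log n)}$. The same holds for ill-conditioned matrices whose generating function is comparable to one with finitely many power-type zeros. The orders are arbitrary, and neither continuity nor knowledge of the zeros is needed. For arbitrary Toeplitz matrices of polynomial condition number we obtain $O(\log n\log\log n)$ steps. The depth bounds also hold for nonuniform Boolean circuits.

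## 1. Introduction

This paper concerns the parallel solution of Toeplitz systems $A\mathbf x=\mathbf b$. The main examples are the matrices generated by a nonnegative function $f$, that is,

$$
(1)\qquad [A_n(f)]_{j,k}=a_{j-k}=\frac1{2\pi}\int_{-\pi}^{\pi}f(x)e^{-\mathbf i(j-k)x}\,dx,\qquad 0\le j,k\le n-1 .
$$

A product $A\mathbf y$ costs $O(\log n)$ parallel steps. We ask when the system can be solved just as fast.

Serra [18] considered even functions $f=g\cdot h$, where $g$ is a known nonnegative trigonometric polynomial and $h$ is positive and continuous. By combining a $\tau$ preconditioner with the Sherman–Morrison–Woodbury (SMW) formula, he obtained $O(n\log n)$ operations and $O(\log n)$ parallel steps for each *fixed* accuracy. This last restriction comes from the preconditioned conjugate gradient (PCG) method. Every iteration costs order $\log n$ steps, and the number of iterations grows with the required accuracy, the width of the eigenvalue cluster and the number of outliers [3].

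The other general methods also give a product of two factors. The superfast recursions, such as [1], have sequential chains of length at least $n$. Exact parallel inversion takes $O(\log^2n)$ steps [8]. Newton's iteration, suitably scaled, reaches the accuracy $\epsilon$ in

$$
(2)\qquad O\big(\log n\,(\log\kappa+\log\log(1/\epsilon))\big)
$$

steps for condition number $\kappa$ (see [15], and [13, 14] for structured versions and homotopies). For $\epsilon=1/n$ this is $O(\log n\log\log n)$ even when $\kappa=2$. Logarithmic time is known for special classes, such as triangular Toeplitz matrices [5] and Sylvester and Bézout matrices [2]. We are not aware of such a result for general well-conditioned Toeplitz matrices.

Here we replace the product by a sum. The spectral information that governs the PCG method enters our bound only through logarithms, and these are *added* to $\log n$ (Theorem 4.2). For an arbitrary Toeplitz matrix, (2) becomes

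$$
(3)\qquad O\big(\log n+\ell^2+\ell\log\min\{\kappa,n\}\big),\qquad \ell=\log\log(n\kappa/\epsilon).
$$

Next let $f=g\cdot h$, where $g$ is bounded and piecewise monotone and $h$ is merely bounded above and below by positive constants. If the condition number of $A_n(f)$ grows at most polynomially, we need only $O(\log n+(\log\log(n/\epsilon))^2)$ steps (Theorem 5.1). Thus $2^{\sqrt{\log n}}$ correct bits take the parallel time of a bounded number of PCG iterations. At polynomial accuracy and conditioning, the operation count is $n(\log n)^{O(1)}$, which is larger than that of [18].

We start from the transformation to Cauchy-like form [9] and its hierarchical compression [12, 20, 4]. Processing the resulting tree level by level with Csanky's algorithm gives, quite easily, the case $\kappa\ge n$ of (3). It does not give $O(\log n)$, because each level waits for an inversion on the level below. The new step is to follow a path from the preconditioner to the matrix on all the levels at once. Along this path the inversions become Newton sweeps that overlap in time, and the outliers are handled by an extrapolation that is local to each node.

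The paper is organized as follows. Section 2 describes the hierarchical form, and Section 3 analyses two subsidiary procedures. In Section 4 we give the algorithm and the main theorem. Section 5 treats generating functions with zeros. In Section 6 we discuss bit operations and optimality.

## 2. The hierarchical form

An *algorithm* is a straight-line program with binary arithmetic operations (ops) on real numbers, complex numbers being stored as pairs. Its constants may depend on $n$ and on the stated parameters, but not on the input. Its number of *steps* is its depth. Logarithms are to base 2, $n\ge2$, and $\|\cdot\|$ is the Euclidean or spectral norm.

We use two standard facts. A Fourier transform of order $n$ costs $O(\log n)$ steps and $O(n\log n)$ ops. A nonsingular matrix of order $m$ can be inverted in $O(\log^2m)$ steps and $m^{O(1)}$ ops [8]. We put

$$
\omega=e^{2\pi\mathbf i/n},\qquad F=n^{-1/2}(\omega^{jk})_{j,k},\qquad \Omega=\operatorname{diag}(\omega^j).
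$$

Consider a rooted tree whose nodes $v$ are nonempty intervals of indices. The root is $\{0,\dots,n-1\}$, and each internal node is partitioned by its children. We write $A_v$ for the principal submatrix of $A$ on $v$. If matrices $X_c$ are attached to the children $c$ of $v$, then $X_{[v]}$ is the block diagonal matrix formed by them. For vectors, $[v]$ denotes stacking.

**Definition 2.1.** Let $q\ge\max\{2,\log n\}$ be an integer. A Hermitian matrix $A$ is *$q$-hierarchical* if the following conditions hold for some tree.

1. The height is $H\le\lceil\log n/\log q\rceil$. Each node has at most $q$ children, and each leaf has at most $q$ indices.
2. There are matrices $U_v$ with at most $q$ columns, $R_v$, and $D_v=D_v^*$, all of norm at most $2^q$, such that at every internal node
$$
A_v=A_{[v]}+U_{[v]}D_vU_{[v]}^*,\qquad U_v=U_{[v]}R_v .
$$

At the root we take $U_v=0$ and $R_v=0$. The *data* of $A$ are $A_v,U_v$ for the leaves and $D_v,R_v$ for the internal nodes.

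Observe that $H\le q$ and that there are at most $n(H+1)$ nodes. The three lemmas of this section are variants of known facts [11, 12, 4]. We prove them in the form that we need.

**Lemma 2.1.** Let $S$ be an arc of the unit circle, let $v=\{j:\omega^j\in S\}$, and let $m\ge1$. There is a space $E\subset\mathbf C^v$, closed under conjugation and of dimension $O(m\log n)$, with the following property. For every $y\notin S$ with $|y|=1$, the vector $(1/(\omega^j-y))_{j\in v}$ is approximated by a vector of $E$ with entrywise relative error at most $2^{-m}$.

*Proof.* Order $v$ along $S$, and let $d(j)$ be the distance in indices from $j$ to the nearer end of $v$. Then $|\omega^j-y|\ge4d(j)/n$. We split $v$ into $O(\log n)$ pieces. The two ends are pieces by themselves. The indices with $2^i\le d(j)<2^{i+1}$ form at most eight pieces, each of diameter less than $2^i/4$.

If the points $z,z_0$ correspond to indices in the same piece, then $|z_0-z|\le\frac12|z_0-y|$. Moreover,

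$$
\frac1{z-y}-\sum_{s=0}^{m-1}\frac{(z_0-z)^s}{(z_0-y)^{s+1}}=\Big(\frac{z_0-z}{z_0-y}\Big)^m\frac1{z-y}.
$$

Hence we may take the span of the vectors equal to $(\omega^{js})_j$, $|s|<m$, on one piece and to zero elsewhere. $\square$

**Lemma 2.2.** Let $p\ge\max\{2,\log n\}$ be an integer, and let $q=c_0p^3$ with $c_0$ a sufficiently large absolute integer constant. Let $B$ be Hermitian with

$$
(4)\qquad \Omega B-B\Omega=GG'^*,
$$

where $G,G'$ have at most four columns and entries of modulus at most $2^p$. From $G,G'$ and the diagonal of $B$, one can compute the data of a $q$-hierarchical matrix $\tilde B$ with $\|B-\tilde B\|\le2^{-4p}$. The cost is $O(1)$ steps and $np^{O(1)}$ ops.

*Proof.* Fix a tree as in part 1 of Definition 2.1. Put $\Gamma_{jk}=1/(\omega^j-\omega^k)$ for $j\neq k$ and $\Gamma_{jj}=0$. If $\mathbf g_a,\mathbf g'_a$ are the columns of $G,G'$, then $B$ agrees off the diagonal with

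$$
(5)\qquad \sum_a\operatorname{diag}(\mathbf g_a)\,\Gamma\,\operatorname{diag}(\mathbf g_a')^* .
$$

For each node $v$ other than the root, let $E_v$ be given by Lemma 2.1 with $m=11p$. Let $V_v$ be the sum of $E_v$ and the restrictions to $v$ of the spaces $E_u$ of its ancestors. Then $\dim V_v=O(p^3)$. If $Q_v$ is an orthonormal basis of $V_v$, then at an internal node $Q_v$ equals $Q_{[v]}$ times an isometry.

For distinct siblings $c,c'$, replace the block $\Gamma_{cc'}$ in (5) by $Q_c(Q_c^*\Gamma_{cc'}Q_{c'})Q_{c'}^*$. By Lemma 2.1, applied to the columns and to the rows, this block changes by at most $2^{1-m}n^2$ in norm. Keep the leaf blocks of $B$ unchanged, and let $\tilde B$ be the Hermitian part of the result. Then

$$
\|B-\tilde B\|\le n\cdot4\cdot4^p\cdot2^{1-m}n^2\le2^{-4p}.
$$

Let $U_v$ consist of the matrices $\operatorname{diag}(\mathbf g|_v)Q_v$ placed side by side, where $\mathbf g$ runs over the columns of $G$ and $G'$. Part 2 of Definition 2.1 then holds. Below the root the $R_v$ are isometries, and the entries of the $D_v$ are at most $n^2$ in modulus. The matrices $Q_v,R_v,D_v$ do not depend on the input, so only the leaf data have to be computed. $\square$

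**Lemma 2.3.** Let $A$ be $q$-hierarchical, let $\Delta$ be diagonal, and put $A(t)=(1-t)\Delta+tA$. Suppose that all the $A_v(t)$ are invertible, and put $M_v=U_v^*A_v(t)^{-1}U_v$. At an internal node, $K_v=I+tD_vM_{[v]}$ has the inverse

$$
(6)\qquad W_v=I-tD_vU_{[v]}^*A_v(t)^{-1}U_{[v]},
$$

and

$$
(7)\qquad M_v=R_v^*M_{[v]}W_vR_v .
$$

For $t=1$, put $\mathbf r_v=U_v^*A_v^{-1}\mathbf b_v$ at the leaves and $\mathbf z_v=0$ at the root. At the internal nodes put

$$
(8)\qquad \mathbf r_v=R_v^*(I-M_{[v]}W_vD_v)\mathbf r_{[v]},\qquad \mathbf z_{[v]}=W_v(R_v\mathbf z_v+D_v\mathbf r_{[v]}).
$$

Then $\mathbf x=A^{-1}\mathbf b$ is given on each leaf by $\mathbf x_v=A_v^{-1}(\mathbf b_v-U_v\mathbf z_v)$.

*Proof.* Write $B=A_{[v]}(t)$ and $U=U_{[v]}$, so that $A_v(t)=B+tUD_vU^*$. Multiplying $K_v$ by the right side of (6) gives $I$. The SMW formula reads

$$
A_v(t)^{-1}=B^{-1}-tB^{-1}UW_vD_vU^*B^{-1}.
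$$

Together with $I-tW_vD_vM_{[v]}=W_v$, this gives (7). The same two identities show, by induction upwards, that $\mathbf r_v=U_v^*A_v^{-1}\mathbf b_v$ at every node. By induction downwards, they show that $\mathbf x_v=A_v^{-1}(\mathbf b_v-U_v\mathbf z_v)$ at every node. $\square$

Once the $W_v$ and the inverses of the leaf blocks are known, (7) and (8) cost only $O(H\log q)=O(\log n+\log q)$ steps. The problem is therefore to compute the $W_v$.

## 3. Two subsidiary procedures

The first procedure improves approximations $W_v^{(0)}$ for a fixed $t$. For $j=1,2,\dots$, the $j$-th *sweep* sets $M_v^{(j)}=M_v$ at the leaves and, at the internal nodes,

$$
(9)\qquad
\begin{aligned}
W_v^{(j)}&=2W_v^{(j-1)}-W_v^{(j-1)}\big(I+tD_vM_{[v]}^{(j)}\big)W_v^{(j-1)},\\
M_v^{(j)}&=R_v^*M_{[v]}^{(j)}W_v^{(j)}R_v .
\end{aligned}
$$

There is no inversion in (9), and no node waits for its parent.

**Lemma 3.1.** Let $\Lambda\ge16$ bound the norms of all the $W_v$, $M_v$, $R_v$ and $tD_v$, and put $\Theta=\Lambda^{7H}$. If $\|W_v^{(0)}-W_v\|\le1/(2\Theta)$ for all $v$, then $\|W_v^{(s)}-W_v\|\le2^{-2^s}$ for all $v$. This remains true if each $W_v^{(j)}$ and $M_v^{(j)}$, $1\le j\le s$, is computed with an additional error of norm at most $\xi=\Theta^{-2}2^{-2^s}$.

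*Proof.* Put $e_j=\max_v\|W_v^{(j)}-W_v\|$. We show by induction that $\Theta e_j\le2^{-2^j}$ for $j\le s$. With $X=W_v^{(j-1)}$ we have, apart from the additional error,

$$
W_v^{(j)}-W_v=-(X-W_v)K_v(X-W_v)-XtD_v\big(M_{[v]}^{(j)}-M_{[v]}\big)X .
$$

Suppose that $\mu\le1$ bounds $e_{j-1}^2$, $\xi$ and $\|M_{[v]}^{(j)}-M_{[v]}\|$. Since $\|K_v\|\le2\Lambda^2$ and $\|X\|\le2\Lambda$, we get $\|W_v^{(j)}-W_v\|\le7\Lambda^3\mu$. Hence

$$
\|M_v^{(j)}-M_v\|\le\Lambda^2(\Lambda\mu+14\Lambda^4\mu)+\mu\le\Lambda^7\mu .
$$

By induction on the height $h$ of $v$, both errors are at most $\Lambda^{7h}\max\{e_{j-1}^2,\xi\}\le1$. Therefore $\Theta e_j\le\max\{(\Theta e_{j-1})^2,\Theta^2\xi\}\le2^{-2^j}$. $\square$

The second procedure continues a rational function from $0$ to $1$, although a few poles may make its Taylor series diverge. It is a form of Shanks' transformation [19], regularized as in [17].

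**Lemma 3.2.** Let $w\ge16$ be an integer. Put $L=2w^5$, $\rho=2^{-w^3}$ and $y_l=\rho e^{2\pi\mathbf il/L}$ for $0\le l<L$. Consider a finite sum

$$
\psi(y)=\sum_i\frac{\alpha_i+\beta_iy}{1-\nu_iy},\qquad \sum_i(|\alpha_i|+|\beta_i|)\le2^w,\qquad 2^{-w}\le1-\nu_i\le2^w,
$$

in which at most $w$ of the real numbers $\nu_i$ lie outside $[0,1-1/(2w)]$. Then $|\psi(y_l)-\psi(0)|\le2^{2w+1}\rho$. Given only the values $\psi(y_l)$, with errors at most $2^{-w^9}$, one can compute $\psi(1)$ with error at most $2^{-w^3}$ in $O(\log^2w)$ steps and $w^{O(1)}$ ops.

*Proof.* Since $|\nu_i|\le2^w$, the Taylor coefficients satisfy $|\psi_k|\le2^{w(k+1)}$. This gives the first assertion. For $0\le k<L$ we have

$$
\frac1L\sum_l\psi(y_l)y_l^{-k}=\psi_k+\sum_{r\ge1}\psi_{k+rL}\rho^{rL}.
$$

The last sum has modulus at most $2(4^w\rho)^L\le2^{-L}$. The errors in the values contribute at most $2^{-w^9}\rho^{-L}\le2^{-L}$. Put $\eta=2^{-2w^3}$. We thus obtain the partial sums $\sigma_k=\psi_0+\dots+\psi_k$, $k<L$, with errors at most $2L2^{-L}\le\eta/4$.

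Summing geometric progressions gives

$$
\sigma_k=\psi(1)+\sum_ic_i\nu_i^k,\qquad c_i=-\frac{\alpha_i\nu_i+\beta_i}{1-\nu_i}.
$$

Let $\mathcal O$ be the set of exceptional indices and put $J=w^5$. For $k\ge J$, the other indices contribute at most $2w2^we^{-J/(2w)}\le\eta/2$. Hence the computed value $x_k$ of $\sigma_{J+k}$ satisfies

$$
(10)\qquad \Big|x_k-\psi(1)-\sum_{i\in\mathcal O}c_i\nu_i^{J+k}\Big|\le\eta,\qquad 0\le k\le2w .
$$

Define $Y_{lk}=x_{l+k}-x_k$ for $1\le l\le w$ and $0\le k\le w$, and let $\mathbf 1$ be the vector of ones. The procedure computes

$$
S=Y^*Y+\eta^2I,\qquad \mathbf u=\frac{S^{-1}\mathbf 1}{\mathbf 1^TS^{-1}\mathbf 1},\qquad \theta=\sum_{k=0}^wu_kx_k,
$$

and returns $\theta$. This has the stated cost.

To estimate the error, define $\gamma=(\gamma_0,\dots,\gamma_w)^T$ by

$$
\sum_k\gamma_kz^k=\prod_{i\in\mathcal O}\frac{z-\nu_i}{1-\nu_i}.
$$

Then $\mathbf 1^T\gamma=1$ and $\|\gamma\|_1\le N:=2^{w(w+1)}$. Let $X=(x_{l+k})_{l,k=0}^w$. By (10), every entry of $X\gamma$ is within $\eta N$ of $\psi(1)$. In particular, $\|Y\gamma\|\le2\sqrt w\,\eta N$.

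The vector $\mathbf u$ minimizes $\|Y\mathbf u\|^2+\eta^2\|\mathbf u\|^2$ subject to $\mathbf 1^T\mathbf u=1$. Comparison with $\gamma$ gives $\|Y\mathbf u\|\le3\sqrt w\,\eta N$ and $\|\mathbf u\|_1\le4wN$. Consequently,

$$
|\gamma^TX\mathbf u-\theta|\le3\sqrt w\,\eta N^2,\qquad |\mathbf u^TX\gamma-\psi(1)|\le4w\eta N^2 .
$$

Since $X=X^T$, we conclude that $|\theta-\psi(1)|\le5w\eta N^2\le2^{-w^3-1}$. $\square$

## 4. The new algorithm

We first treat hierarchical matrices, without using any Toeplitz structure.

**Theorem 4.1.** Let $A$ be $q$-hierarchical, with $q$ larger than an absolute constant, and let $\Delta$ be diagonal. Suppose that both matrices have spectrum in $[2^{-q},2^q]$, and that at most $q$ eigenvalues of $\Delta^{-1}A$ lie outside $[1/\kappa,1]$, where $\kappa\ge2$. Given the data of $A$, together with $\Delta$ and $\mathbf b$, one can compute $A^{-1}\mathbf b$ with relative error at most $2^{-q}$ in

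$$
O\big(\log n+\log^2q+\log q\,\log\min\{\kappa,n\}\big)
$$

steps and $nq^{O(1)}$ ops.

*Proof.* If $\kappa>n$, apply Lemma 2.3 with $t=1$, inverting the leaf blocks and the $K_v$ by Csanky's algorithm. This takes $O((H+1)\log^2q)$ steps, as required.

Now let $\kappa\le n$. Put

$$
w=8q,\qquad s=\lceil9\log w\rceil,\qquad m=\lceil\log\kappa/\log w\rceil .
$$

Let $t_i=1-w^{-i}$ for $0\le i<m$, and let $t_m=1$. With $y_l$ as in Lemma 3.2, put $t_{i,l}=t_i+y_l(t_{i+1}-t_i)$. We start from the exact values $\tilde W_v(t_0)=W_v(0)=I$ and use the following scheme.

1. At every leaf, invert $A_v(t)$ and compute $M_v$, for all the points $t=t_{i,l}$ and for $t=1$.
2. For $i=0,\dots,m-1$:
   - (a) For every $l$, perform $s$ sweeps (9) at $t=t_{i,l}$, starting from the matrices $\tilde W_v(t_i)$.
   - (b) At every internal node, apply Lemma 3.2 entrywise to the $L$ resulting matrices. Call the result $\tilde W_v(t_{i+1})$.
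3. Compute the solution from (7) and (8), using the matrices $\tilde W_v(1)$.

Every operation is performed as soon as its operands are available. In particular, a low node may be several stages ahead of the root.

*The hypotheses of Lemma 3.2.* Fix $i$ and a node $v$. Let $\lambda_k$ and $\mathbf e_k$ be the eigenvalues and orthonormal eigenvectors of $\Delta_v^{-1/2}A_v\Delta_v^{-1/2}$. All the $\lambda_k$ lie in $[2^{-2q},2^{2q}]$. By interlacing, at most $q$ of them lie outside $[1/\kappa,1]$.

Put $d_k(t)=1-t+t\lambda_k$. For $t=t_i+y(t_{i+1}-t_i)$ we have

$$
(11)\qquad A_v(t)^{-1}=\sum_k\frac{\Delta_v^{-1/2}\mathbf e_k\mathbf e_k^*\Delta_v^{-1/2}}{d_k(t_i)(1-\nu_ky)},\qquad 1-\nu_k=\frac{d_k(t_{i+1})}{d_k(t_i)} .
$$

On $[0,1]$ the function $d_k$ takes values in $[2^{-2q},2^{2q}]$. Hence $2^{-4q}\le1-\nu_k\le2^{4q}$.

Suppose that $\lambda_k\in[1/\kappa,1]$, and write $d_k(t)=\lambda_k+(1-t)(1-\lambda_k)$. This function is nonincreasing, so $\nu_k\ge0$. For $i<m-1$ we get $1-\nu_k\ge1/w$. For $i=m-1$ we have $1-t_i\le w/\kappa\le w\lambda_k$, so that $1-\nu_k\ge1/(w+1)$.

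For an internal node, insert (11) in (6). Each entry of $W_v$, as a function of $y$, then has the form considered in Lemma 3.2, the identity contributing a term with $\nu=0$. By the Cauchy–Schwarz inequality, the moduli of the numerator coefficients sum to at most

$$
1+2^{2q}\,\|D_v\|\,\|U_{[v]}\|^2\,\|\Delta^{-1}\|\le1+2^{6q}\le2^w .
$$

*Accuracy.* At $y=y_l$ we have $|1-\nu_ky|\ge1/2$ and $|t|\le1$. By (11), $\|A_v(t)^{-1}\|\le2^{3q+1}$. Thus we may take $\Lambda=2^w$ in Lemma 3.1, and then $\Theta\le2^{w^2}$.

Suppose that the entries of all the $\tilde W_v(t_i)$ have errors at most $2^{-w^3}$. These matrices have order at most $q^2$, so the first assertion of Lemma 3.2 gives

$$
\|\tilde W_v(t_i)-W_v(t_{i,l})\|\le q^2(1+2^{2w+1})2^{-w^3}\le1/(2\Theta).
$$

By Lemma 3.1, part (a) produces $W_v(t_{i,l})$ with error at most $2^{-w^9}$. By Lemma 3.2, the entries of $\tilde W_v(t_{i+1})$ again have errors at most $2^{-w^3}$. By induction, this bound holds at $t=1$.

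Part 3 consists of three passes through the tree, for $M_v$, $\mathbf r_v$ and $\mathbf z_v$. Each level involves a bounded number of additions and of multiplications by matrices of norm at most $2^{w+1}$. The final error is therefore at most $2^{O(wH)-w^3}\|\mathbf b\|$. For large $q$ this is at most $2^{-2q}\|\mathbf b\|\le2^{-q}\|A^{-1}\mathbf b\|$.

*Cost.* Part 1 takes $O(\log^2q)$ steps. One update (9) at one node takes $O(\log q)$ steps, and one extrapolation takes $O(\log^2q)$ steps.The update at node $v$ in sweep $j$ of stage $i$ depends only on two kinds of earlier work in part 2. These are the updates with the same $(i,j)$ at the children of $v$, and the preceding update or extrapolation at $v$ itself. An extrapolation at $v$ depends only on updates at $v$. Along a chain of dependent updates, each move therefore either raises the node or advances the pair $(i,j)$, and neither is ever reversed. Such a chain contains at most $H+ms$ updates and $m$ extrapolations. Hence part 2 takes

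$$
O\big((H+ms)\log q+m\log^2q\big)=O\big(\log n+\log^2q+\log q\log\kappa\big)
$$

steps. Part 3 takes $O((H+1)\log q)$ steps. Finally, every node performs $q^{O(1)}$ ops. $\square$

We can now prove the main result.

**Theorem 4.2.** Let $p\ge\max\{2,\log n\}$ be an integer and let $\kappa\ge2$. There is an algorithm, depending only on $n,p,\kappa$, which uses

$$
O\big(\log n+\log^2p+\log p\,\log\min\{\kappa,n\}\big)
$$

steps and $np^{O(1)}$ ops, and has the following property. Its input is a Hermitian Toeplitz matrix $A$, a Hermitian circulant matrix $C$ and a vector $\mathbf b$. If the spectra of $A$ and $C$ lie in $[2^{-p},2^p]$, and at most $p$ eigenvalues of $C^{-1}A$ lie outside $[1/\kappa,\kappa]$, then the output $\tilde{\mathbf x}$ satisfies

$$
\|\tilde{\mathbf x}-A^{-1}\mathbf b\|\le2^{-p}\|A^{-1}\mathbf b\| .
$$

The implied constants are absolute.

*Proof.* We may assume that $\kappa\le2^{2p}$. Let $Z$ be the cyclic down-shift, so that $FZF^*=\Omega$. The matrix $ZA-AZ$ vanishes outside its first row and last column, and its entries are differences of entries of $A$. Hence $B=FAF^*$ satisfies (4), where $G$ and $G'$ have two columns and entries bounded by $2^{2p}$. Its diagonal is

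$$
B_{jj}=\sum_{|k|<n}(1-|k|/n)\,a_k\omega^{jk}.
$$

These quantities, the vector $F\mathbf b$ and the diagonal matrix $\Delta=2\kappa FCF^*$ are obtained by a bounded number of Fourier transforms.

Apply Lemma 2.2 with $2p$ in place of $p$. We get a $q$-hierarchical matrix $\tilde B$ with $q=8c_0p^3$ and $\|B-\tilde B\|\le2^{-8p}$. In particular, $B/2\le\tilde B\le2B$. By the Courant–Fischer theorem, at most $p$ eigenvalues of $\Delta^{-1}\tilde B$ lie outside $[1/(4\kappa^2),1]$.

Theorem 4.1 gives $\tilde B^{-1}F\mathbf b$ with relative error $2^{-q}$. Replacing $B$ by $\tilde B$ causes a relative error of at most $\|\tilde B^{-1}\|\,\|B-\tilde B\|\le2^{1-7p}$. A final multiplication by $F^*$ completes the algorithm. $\square$

No preconditioner, symmetry or generating function is needed in the next statement.

**Corollary 4.1.** Let $\kappa\ge2$ and $0<\epsilon\le1/2$. Let $T$ be any complex Toeplitz matrix of condition number at most $\kappa$, scaled so that $1\le\|T\|\le n$. Then $T\mathbf x=\mathbf b$ can be solved with relative error $\epsilon$ in the number of steps given by (3), with $n(\log(n\kappa/\epsilon))^{O(1)}$ ops. In particular, for $\epsilon=n^{-c}$ with $c$ fixed, the number of steps is

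1. $O(\log n)$ if $\kappa\le n^{c/\log\log n}$;
2. $O(\log n\log\log n)$ if $\kappa\le n^c$.

*Proof.* Take $A=T^*T$ and $C=(\operatorname{tr}A/n)I$, with right-hand side $T^*\mathbf b$. The spectrum of $C^{-1}A$ lies in $[\kappa^{-2},\kappa^2]$. The preceding proof applies with $p=O(\log(n\kappa/\epsilon))$ once we have (4) and the diagonal of $B=FAF^*$.

Put $\hat T=FTF^*$. As before, we compute its diagonal and two-column matrices $G_0,G_0'$ with $\Omega\hat T-\hat T\Omega=G_0G_0'^*$. Then

$$
\Omega B-B\Omega=(\Omega G_0')(G_0^*\Omega\hat T)+(\hat T^*G_0)G_0'^* .
$$

This is (4) with four columns and entries of size $n^{O(1)}$. If $g_j,g_j'$ are the rows of $G_0,G_0'$, then

$$
B_{kk}=|\hat T_{kk}|^2+\sum_{j\ne k}\frac{|g_jg_k'^*|^2}{|1-\omega^{k-j}|^2},
$$

and the sums reduce to four cyclic convolutions. All of this takes a bounded number of Fourier transforms. $\square$

## 5. Generating functions with zeros

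A zero of $f$ of positive order makes the condition number grow like a power of $n$. Part 1 of Corollary 4.1 then no longer applies. However, Theorem 4.2 tolerates many outliers, and this allows a single preconditioner to serve for a wide class of functions.

**Definition 5.1.** A function $f=g\cdot h$ is *admissible* if the following conditions hold.

1. The function $g$ is bounded, nonnegative and monotone on each of finitely many intervals partitioning $(-\pi,\pi]$.
2. The function $h$ is measurable, and $0<\inf h\le\sup h<\infty$.
3. For some $c>0$ and all large $n$, we have $\lambda_{\min}(A_n(f))\ge n^{-c}$.

The third condition holds if $f\ge2n^{-c}$ outside a set of measure $\pi/n$. Indeed, a polynomial of degree less than $n$ has at most half of its squared $L^2$ norm on such a set. Thus all the functions of [18] are admissible. So are all the functions

$$
f(x)=h(x)\prod_{i=1}^r|x-x_i|^{\alpha_i},\qquad\alpha_i>0,
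$$

with $h$ as in part 2.

We use a generalized Jackson kernel, as in [6, 16], but let its order grow with $n$. For large $n$ put

$$
k=\lceil\log n\rceil^2,\qquad d=\lfloor n/k\rfloor,\qquad P(y)=(1+y+\dots+y^{d-1})^k .
$$

Let $\mathbf u_j\in\mathbf C^n$ be the coefficient vector of $P(\omega^{-j}y)$, normalized to length one, and define

$$
C_n=F^*\operatorname{diag}(c_j)F,\qquad c_j=\mathbf u_j^*A_n(f)\mathbf u_j .
$$

The $c_j$ lie between the extreme eigenvalues of $A_n(f)$. They are computed by multiplying the entries $a_l$ by fixed weights and applying one Fourier transform.

**Lemma 5.1.** If $f$ is admissible, there is a constant $\kappa_f$ such that only $O(\log^3n)$ eigenvalues of $C_n^{-1}A_n(f)$ lie outside $[1/\kappa_f,\kappa_f]$. The implied constant depends on $f$.

*Proof.* We may assume that $g\le1$ and that $n$ is large. The symbol $\asymp$ denotes two-sided bounds with constants depending only on $f$, understood for matrices as bounds on quadratic forms.

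Put $\delta=n^{-c}$, and let $\phi$ be the largest integer power of 2 not exceeding $g+\delta$. We regard $\phi$ as a function on the unit circle. It satisfies $\delta/2\le\phi\le2$ and is constant on each of $O(\log n)$ arcs partitioning the circle. Moreover,

$$
(12)\qquad A_n(f)\asymp A_n(f+\delta)\asymp A_n(\phi).
$$

We first compare $c_j$ with $\phi(\omega^j)$. Let $\mathcal K$ be $|P(e^{\mathbf ix})|^2$ divided by its mean. That mean is at least $P(1)^2/n=d^{2k}/n$. For $2\pi/d\le|x|\le\pi$ we have $|P(e^{\mathbf ix})|\le(d/2)^k$, and so $\mathcal K(x)\le n4^{-k}\le\delta/8$.

Now $\mathbf u_j^*A_n(\phi)\mathbf u_j$ is the mean of $\phi$ against $\mathcal K$ centred at $\omega^j$. If $\phi$ is constant within the angular distance $2\pi/d$ of $\omega^j$, this mean differs from $\phi(\omega^j)$ by at most $\delta/4$. By (12),

$$
(13)\qquad c_j\asymp\phi(\omega^j)\quad\text{for all but }O(k\log n)\text{ indices }j .
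$$

Next we compare $A_n(\phi)$ with a circulant matrix (for a single symmetric arc, see [10]). Let $\mathcal D:\mathbf C^n\to L^2(dx/2\pi)$ be the isometry whose $j$-th column is

$$
n^{-1/2}\sum_{l=0}^{n-1}\omega^{-jl}y^l=n^{-1/2}(1-y^n)\frac{\omega^j}{\omega^j-y},\qquad y=e^{\mathbf ix}.
$$

Then $FA_n(\phi)F^*=\mathcal D^*\phi\,\mathcal D$. Let $\chi$ be the indicator function of an arc $S$. The kernel of $\chi\mathcal D-\mathcal D\operatorname{diag}(\chi(\omega^j))$ vanishes unless exactly one of $y,\omega^j$ lies in $S$. Apply Lemma 2.1 to $S$ and to its complement. It shows that this operator is within $2^{-m}\sqrt n$, in Hilbert–Schmidt norm, of an operator of rank $O(m\log n)$.

Take $m$ to be a sufficiently large multiple of $\log n$, multiply by $\mathcal D^*$ and sum over the arcs. We obtain

$$
(14)\qquad FA_n(\phi)F^*=\operatorname{diag}(\phi(\omega^j))+R+E,\qquad\operatorname{rank}R=O(\log^3n),\quad\|E\|\le\delta/4 .
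$$

Consider the vectors in $\ker R$ that vanish at the exceptional indices of (13). They form a subspace of codimension $O(\log^3n)$. By (12)–(14), the quadratic forms of $FA_n(f)F^*$ and $\operatorname{diag}(c_j)$ are comparable on it. The Courant–Fischer theorem completes the proof. $\square$

**Theorem 5.1.** For all large $n$ and all $0<\epsilon\le1/2$, there is an algorithm, depending only on $n$ and $\epsilon$, which uses

$$
O\big(\log n+(\log\log(n/\epsilon))^2\big)
$$

steps and $n(\log(n/\epsilon))^{O(1)}$ ops, and has the following property. For every admissible $f$ and every $n\ge n_0(f)$, it solves $A_n(f)\mathbf x=\mathbf b$ with relative error at most $\epsilon$, using only the entries of $A_n(f)$ and $\mathbf b$.

*Proof.* Compute $C_n$ and apply Theorem 4.2 with $p=\kappa=\lceil\log(n/\epsilon)\rceil^4$. The spectra of $A_n(f)$ and $C_n$ lie in $[n^{-c},\sup f]$. By Lemma 5.1, all the hypotheses hold for $n\ge n_0(f)$. $\square$

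## 6. Can the bounds be improved?

One may ask whether the short running time comes from giving unit cost to operations on long numbers. It does not.

**Theorem 6.1.** In Theorem 4.2, Corollary 4.1 and Theorem 5.1, let $p$ be the parameter used in the respective proof. Suppose that the input consists of fixed-point numbers with $p^{O(1)}$ bits. Then the stated accuracy is attained by Boolean circuits of fan-in two and size $(np)^{O(1)}$, whose depth satisfies the stated bound on the number of steps.

*Proof.* We use the following facts for problems whose input has $N$ bits [7]. Integer multiplication and iterated addition have circuits of polynomial size and depth $O(\log N)$. Division and exact inversion of integer matrices have circuits of polynomial size and depth $O(\log^2N)$.

Round the constants and the results of the individual tasks to $w^a$ fractional bits, where $w=8q$ and $a\ge11$ is a sufficiently large constant. All the quantities involved have modulus $2^{w^{O(1)}}$, so all the numbers have $p^{O(1)}$ bits.

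The initial and final transformations consist of a bounded number of layers of sums of products, and have depth $O(\log n+\log p)$. We round the data of $\tilde B$ so that the Hermitian blocks stay Hermitian. Since $\|R_v\|\le1$ before rounding, the result is again hierarchical. The perturbations of $\tilde B$, $\Delta$ and the right-hand side are at most $2^{O(w)-w^a}$, which is within the margins in the proof of Theorem 4.2.

An update (9), or one level of (7) or (8), consists of a bounded number of products of matrices of order $p^{O(1)}$. It therefore has Boolean depth $O(\log p)$. Inversions, and the passage from the $x_k$ to $\theta$ in Lemma 3.2, are carried out exactly and then rounded, in depth $O(\log^2p)$. These are the costs used in the proof of Theorem 4.1.

The rounding errors in the sweeps are smaller than the tolerance $\xi\ge2^{-2w^2-2w^9}$ of Lemma 3.1. The proof of Lemma 3.2 leaves a margin of $\eta/4$ in (10) and of $2^{-w^3-1}$ in the output. In the final passes, and in the direct recursion used for $\kappa>n$, errors grow by a factor $2^{O(w)}$ per level, and hence by $2^{O(w^2)}$ in all. Finally, a nonzero input $\mathbf b$ has norm at least $2^{-p^{O(1)}}$, so for large $a$ these absolute errors give the required relative error. $\square$

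Thus, at accuracy $n^{-c}$, the problems in part 1 of Corollary 4.1 and in Theorem 5.1 have nonuniform $\mathrm{NC}^1$ circuits.

The order $\log n$ cannot be lowered. The Toeplitz matrix $A=I+n^{-1}\mathbf 1\mathbf 1^T$ has condition number 2, and

$$
(A^{-1}\mathbf b)_0=b_0-\frac1{2n}\sum_jb_j .
$$

Let $\epsilon<1/(2n)$, and compare $\mathbf b=0$ with the coordinate vectors. We see that the first output must depend on every $b_j$, which requires at least $\log n$ steps.

Two questions remain open. We do not know whether the factor $\log\log n$ can be removed for *all* Toeplitz matrices of polynomial condition number. Nor have we shown that our bounds on the number of steps can be attained with $O(n\log n)$ ops. The exponents in our operation count are large, so the algorithm should be regarded as a complexity result and not as a practical replacement for the PCG method.
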